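# How Small Must the KL Divergence Be to Imply Representational Similarity? An Affine-Geometric Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a diversity condition, softmax models with equal distributions have linearly equivalent representations. Nielsen et al. showed that, for specially constructed models, this can fail when the distributions are only close in Kullback–Leibler (KL) divergence. We determine how much robustness the *best* reference model can have. Consider embeddings that cover the unit sphere of $\mathbb R^M$, and logits of scale $\rho$. We prove that every choice of unembeddings admits a second model with dissimilar representations at KL divergence $1/\rho$, up to logarithmic factors. For $M\ge3$, unembeddings that are well spread on the sphere attain this barrier: the largest dissimilarity among all $M$-dimensional models within divergence $\varepsilon$ has order exactly $\min\{1,\sqrt{\rho\varepsilon}\}$. For $M=2$ the order is $\min\{1,\rho\sqrt\varepsilon\}$. For these models, the previous guarantee needs a divergence exponentially small in $\rho$. Finally, at a constant multiple of the threshold, we construct smooth models whose embeddings are almost useless to an affine probe.

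## 1 Introduction

Identifiability theory offers an explanation of why different networks learn similar representations. For a family containing classifiers, contrastive learners and language models, the output distribution determines the last-layer representations up to a linear map [1, 2]. Training, however, only makes the KL divergence small.

Nielsen et al. [3, Theorem 3.1] constructed pairs of models whose divergence vanishes as the unembedding norm $\rho$ grows, while their embeddings stay dissimilar. Both models become deterministic, and a discontinuous map relates their embeddings. Later work [4] proved that KL divergence does control similarity if both models assign probability at least $\tau$ to every label, at the price of a factor $\log^2(\tau)/\tau$. This factor is nearly optimal in the worst case, but it is exponential in $\rho$.

These results leave open whether a well-behaved model, with many plausible labels for every input, can avoid the problem. We therefore ask: **How small must the KL divergence be to guarantee similar representations, even when the reference unembeddings are chosen as favorably as possible?**

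Our **contributions**, in order of appearance, are:

- A projective construction showing that no choice of unembeddings tolerates a divergence larger than $1/\rho$, up to logarithmic factors (Section 3).
- Matching upper and lower bounds for well-spread unembeddings. The threshold is $1/\rho$ for $M\ge3$ and $1/\rho^2$ for $M=2$. The upper bound assumes nothing about the second model except its dimension (Section 4).
- Smooth examples with almost total dissimilarity at the order of the threshold, and an example showing that the dimension assumption is necessary (Section 5).

## 2 Model Class and Dissimilarity

**Model class.** Let $x$ follow the data distribution, and let $y$ range over $k$ labels. The class $\Theta_M$, $M\ge2$, consists of all pairs of a measurable embedding $f$ and an unembedding $g$ with values in $\mathbb R^M$. We put

$$p_{f,g}(y\mid x)\propto\exp(\rho\,f(x)\cdot g(y)),\qquad d_{\rm KL}=\mathbb E_x D_{\rm KL}\big(p_{f,g}(\cdot\mid x)\,\|\,p_{f',g'}(\cdot\mid x)\big).$$

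We normalize the reference model $(f,g)$ and leave $(f',g')$ unrestricted. If the reference model generates the labels, then $d_{\rm KL}$ is the excess cross-entropy of $(f',g')$.

Let $S$ be the unit sphere, $n=M-1$ its dimension, and $\sigma$ its uniform probability measure. Write $B(z,r)=\{u\in S:|u-z|\le r\}$ and $h=\rho^{-1/2}$.

**Assumption 2.1.** The law $\mu$ of $f(x)$ has a density in $[1/\Lambda,\Lambda]$ with respect to $\sigma$. The unembeddings lie in the unit ball and have diameter at least $1$.

Any nonconstant unembedding satisfies the second condition after we translate it and absorb its scale into $\rho$.

**Definition 2.2 (Well-spread model).** Let $\nu$ be the law of $g(y)$ for uniform $y$. A model satisfying Assumption 2.1 is *well spread* if $g$ takes values in $S$ and

$$1/\Lambda\le\nu(B(z,h))/\sigma(B(z,h))\le\Lambda\qquad\text{for all }z\in S.$$

For example, the unembeddings may form any maximal $r$-separated subset of $S$ with $r\le h/2$, for a suitable $\Lambda=\Lambda(M)$. These are finite-label versions of the von Mises–Fisher models used in identifiability theory [5, 6].

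Throughout, the positive constants $c,C,\rho_0$ depend only on $M$ and $\Lambda$, and $\rho\ge\rho_0$.

**Representational similarity.** With $y$ uniform, define

$$d_{\rm emb}(f,f')=\inf_{A,b}\ \mathbb E_x\min\{1,|f(x)-Af'(x)-b|\},$$

$$d_L=\inf_{A\text{ invertible},\,b}\ \max\Big\{\mathbb E_x\min\{1,|f(x)-Af'(x)|\},\ \mathbb E_y\min\{1,|g(y)-A^{-\top}g'(y)-b|\}\Big\}.$$

The first quantity is the error of the best affine probe. The second measures the failure of the linear equivalence in [1–3], where one matrix acts on both embeddings and unembeddings. We have $d_{\rm emb}\le d_L\le1$. We prove lower bounds for $d_{\rm emb}$ and upper bounds for $d_L$.

## 3 Every Choice of Unembeddings Admits a Close but Dissimilar Model

**Theorem 3.1.** Let $(f,g)$ satisfy Assumption 2.1, and let $\rho\ge32\log(k\rho)$. For every $t\in[0,1/10]$ there is $(f',g')\in\Theta_M$, with the same most likely labels on every input, such that

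$$d_{\rm KL}\le Ct^2\,\frac{\log^3(k\rho)}{\rho},\qquad d_{\rm emb}(f,f')\ge ct.$$

*Proof sketch (full proof in Appendix B).* Apply the projective map $u\mapsto u/(1+w\cdot u)$, with $|w|=t$, to the unembeddings. We can then choose the embeddings so that the logit gap of the label at $u$ is multiplied by $(1+w\cdot\bar u)/(1+w\cdot u)$, where $\bar u$ is a point of nearly maximal logit. This factor is close to $1$ when the plausible labels have nearby unembeddings. Convexity forces this on average over the inputs. ∎

The number of labels enters only logarithmically, so the theorem also covers models whose predictions are far from deterministic.

## 4 When Closeness in KL Divergence Implies Representational Similarity

From now on, let $\gamma=1$ if $M\ge3$, and $\gamma=2$ if $M=2$.

### 4.1 Bounding Dissimilarity by KL Divergence

**Theorem 4.1.** If $(f,g)$ is well spread, then every $(f',g')\in\Theta_M$ satisfies

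$$d_L\le C\sqrt{\rho^{\gamma}\,d_{\rm KL}}.$$

*Proof sketch (full proof in Appendix C).* On most caps of radius $h$, the divergence determines an affine map between the models. Chaining these maps along paths gives the factor $\rho^2$. On a two-dimensional sphere, a Korn-type inequality controls their least stable components by the others, which saves a factor $\rho$. In higher dimensions we apply this inequality on a random great two-sphere, which usually avoids every cap with a large error. ∎

By Theorem 3.1, for $M\ge3$ no arrangement of unembeddings improves this bound by more than logarithmic factors in $k\rho$.

### 4.2 The Bound Is Optimal at Every Accuracy

**Theorem 4.2.** If $(f,g)$ is well spread, then for every $\varepsilon>0$ there is $(f',g')\in\Theta_M$ with

$$d_{\rm KL}\le\varepsilon,\qquad d_{\rm emb}(f,f')\ge c\min\{1,\sqrt{\rho^\gamma\varepsilon}\}.$$

The proof is in Appendix D.1. In particular, two-dimensional representations are less robust than higher-dimensional ones in this setting.

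## 5 Smooth Models Can Be Almost Entirely Dissimilar

The preceding examples give a fixed positive dissimilarity. A divergence of the same order also permits almost the largest possible one.

**Theorem 5.1.** For every $\delta\in(0,1)$ there are smooth injective maps $\Phi,\Psi:S\to\mathbb R^M$ and a constant $C_\delta$, all depending only on $M,\Lambda,\delta$, with the following property. For every well-spread $(f,g)$, the model $(f',g')=(\Phi\circ f,\Psi\circ g)$ satisfies

$$d_{\rm KL}\le C_\delta\rho^{-\gamma},\qquad d_{\rm emb}(f,f')\ge d_{\rm emb}(f,0)-\delta,$$

and every canonical correlation between $f$ and $f'$ is at most $\delta$.

Thus an affine probe on $f'$ does barely better than a constant, although $f'$ determines $f$. Our last example shows that Theorem 4.1 needs equal dimensions.

**Proposition 5.2.** If $(f,g)$ is well spread, there is $(f',g')\in\Theta_{M+1}$ with $d_{\rm KL}\le Ce^{-c\rho}$ and $d_{\rm emb}(f,f')\ge c$.

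The proofs are in Appendices D.2 and D.3.

## 6 Discussion

**Limitations.** The rates are sharp in $\rho$ and $\varepsilon$ for fixed $M$ and $\Lambda$. We do not track the dependence on $M$. Being well spread requires $k\ge c\rho^{(M-1)/2}$, which suits low-dimensional contrastive models better than language models. We do not know whether the logarithms in Theorem 3.1 are needed, or whether training finds our examples.

**Alternative similarity measures.** An upper bound for unrestricted models must discount outliers. Multiplying $f$ by $j$ on an event of probability $j^{-3/2}$ sends both the divergence and a canonical correlation to zero as $j\to\infty$. Our truncated measures ignore this effect. Theorem 5.1 also applies to the PLS-SVD similarity of the embeddings used in [3], which is at most the largest canonical correlation by Cauchy–Schwarz.

**Identifiability and robustness.** The closest results are [3, 4]. For well-spread models $\tau\le e^{-\rho}$, so Theorem 4.1 replaces the exponential factor in [4] by the optimal polynomial one, for a truncated measure. It also removes the boundedness assumption on the second model. Other approximate identifiability results concern nearly isometric mixing or decoding maps [7, 8], or alignment losses with a prescribed distribution of representations [9]. Proposition 5.2 limits quantitative versions of identifiability across dimensions [10].

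**Geometric background.** Our examples use classical affine differential geometry [11]. The gap function $\Gamma$ below is Kurose's geometric divergence of a hypersurface and its conormal map [12]. Theorem 4.1 is analogous to the Maschke–Pick–Berwald theorem, by which a nondegenerate hypersurface of dimension at least two with vanishing cubic form is a quadric [11, Theorem II.4.5]. Its proof follows the local-to-global pattern of geometric rigidity [13], which [7] applied to representation learning. Avoiding a bad set by slicing is familiar from Korn–Poincaré inequalities [14].

**Conclusion and outlook.** Under Assumption 2.1, a loss of order $\rho$ in the KL divergence is unavoidable up to logarithms, and for $M\ge3$ well-spread models lose no more. The joint dependence on $\rho$ and $M$ remains open.

## Appendix A. Tools for the Constructions

Write $\Pi_z=I-zz^\top$. If $p'\propto pe^\zeta$, then

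$$D_{\rm KL}(p\|p')=\mathcal K(\zeta):=\log\mathbb E_pe^\zeta-\mathbb E_p\zeta\le\mathbb E_p[e^\zeta-1-\zeta]\le\tfrac12\mathbb E_p[\zeta^2\max\{1,e^\zeta\}].\tag{1}$$

For a well-spread model, covering by caps gives $\nu(B(z,jh))\le C(jh)^n$ for $j\ge1$. Summing over annuli yields

$$\int|z-u|^ie^{-\kappa\rho|z-u|^2}d\nu(u)\le C_{i,\kappa}h^{n+i},\qquad p_{f,g}(y\mid x)\asymp\frac{e^{-\rho|f(x)-g(y)|^2/2}}{kh^n}.\tag{2}$$

**Lemma A.1.** Let $(f,g)$ be well spread and $(f',g')=(\Phi\circ f,\Psi\circ g)$, in any dimension. Put

$$\Gamma(z,u)=\Phi(z)\cdot(\Psi(z)-\Psi(u)),\qquad E(z,u)=\Gamma(z,u)-\tfrac12|z-u|^2.$$

If $\Gamma\ge\kappa|z-u|^2$ with $0<\kappa\le1/2$, then

$$d_{\rm KL}\le C\rho^2h^{-n}\sup_z\int E(z,u)^2e^{-\kappa\rho|z-u|^2}d\nu(u).$$

If also $|E|\le\beta|z-u|^{\gamma+2}$, then $d_{\rm KL}\le C_\kappa\beta^2\rho^{-\gamma}$.

*Proof.* Apply (1) with $\zeta=-\rho E$, and then (2). ∎

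**Lemma A.2.** Let $f$ satisfy Assumption 2.1, and let $\Phi:S\to\mathbb R^M$ satisfy $|\Phi|\le2$. Let $O$ be orthogonal with $\sum_{i=0}^{j-1}O^i=0$, where $j\in\{2,3\}$. Then

$$d_{\rm emb}(f,\Phi\circ f)\ge c\inf_b\int\min\Big\{1,\Big|\sum_{i=0}^{j-1}\Phi(O^iz)-b\Big|\Big\}d\sigma(z).$$

*Proof.* Put $r(z)=z-A\Phi(z)-b$. Suppose $|A^\top v|\le1/8$ for some unit $v$, and choose its sign so that $v\cdot b\le0$. Then $|r(z)|\ge1/4$ whenever $v\cdot z\ge1/2$, which suffices.

Otherwise $\|A^{-1}\|\le8$. The claim then follows from $\sum_ir(O^iz)=-A\big(\sum_i\Phi(O^iz)+jA^{-1}b\big)$ and the invariance of $\sigma$. ∎

## Appendix B. Proof of Theorem 3.1

Let $K$ be the convex hull of the unembeddings, and let $s=4\log(k\rho)/\rho\le1/8$. For $z\in S$ put

$$m(z)=\max_{u\in K}z\cdot u,\qquad\Gamma_0(z,u)=m(z)-z\cdot u,\qquad K_z=\{u\in K:\Gamma_0(z,u)\le s\}.$$

Volumes are taken in the affine hull of $K$. Let $\bar u(z)$ be the centroid of $K_z$ and $D(z)$ its diameter.

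**Lemma B.1.** $\int D(z)^2d\sigma\le Cs$.

*Proof.* Let $\pi_z$ be the probability measure on $K$ with density proportional to $e^{z\cdot u/s}$. Denote its mean by $G(z)$ and its covariance by $V(z)$.

For $j\ge1$, the set $\{\Gamma_0\le js\}$ lies in the $j$-fold dilate of $K_z$ about a maximizer of $z\cdot u$. Its volume is therefore at most $j^M\operatorname{vol}K_z$. Summing over $j$ gives

$$\int_Ke^{-\Gamma_0/s}\asymp\operatorname{vol}K_z,\qquad z^\top Vz\le\mathbb E_{\pi_z}\Gamma_0^2\le Cs^2.$$

Shrink $K_z$ by the factor $1/4$ about each endpoint of a diameter. The two copies are at distance at least $D/2$, and each has $\pi_z$-mass at least $c$. Hence $D^2\le C\operatorname{tr}V$.

The Jacobian of $G$ is $V/s$, so the divergence theorem on $S$ gives

$$\int\operatorname{tr}(\Pi_zV)\,d\sigma=sn\int z\cdot G\,d\sigma\le sn.$$

Since $\operatorname{tr}V=\operatorname{tr}(\Pi_zV)+z^\top Vz$, the lemma follows. ∎

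**Construction.** Let $\hat w$ be a unit vector along a diameter of $K$, and let $w=t\hat w$. Take $(f',g')=(\Phi\circ f,\Psi\circ g)$ with

$$\Phi(z)=(1+w\cdot\bar u(z))(z+m(z)w),\qquad\Psi(u)=\frac{u}{1+w\cdot u}.$$

Expanding the product gives

$$\Phi(z)\cdot\Psi(u)=(1+w\cdot\bar u(z))\,m(z)-\Gamma_0(z,u)\,\frac{1+w\cdot\bar u(z)}{1+w\cdot u}.\tag{3}$$

In particular, the most likely labels are unchanged.

**Divergence.** Fix $z=f(x)$. By (3), $p'\propto pe^\zeta$ with

$$\zeta=\rho\Gamma_0\,\frac{w\cdot(u-\bar u(z))}{1+w\cdot u},\qquad|\zeta|\le\tfrac{20}{9}t\rho\Gamma_0\le\tfrac14\rho\Gamma_0.$$

Split $\zeta=\zeta_1+\zeta_2$, supported on $u\in K_z$ and $u\notin K_z$ respectively. By convexity, $\mathcal K(\zeta)\le\frac12\mathcal K(2\zeta_1)+\frac12\mathcal K(2\zeta_2)$.

Since $|\zeta_1|\le2t\rho sD(z)$, Hoeffding's lemma gives $\mathcal K(2\zeta_1)\le Ct^2\rho^2s^2D(z)^2$. Since $p(y\mid x)\le e^{-\rho\Gamma_0}$, inequality (1) gives

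$$\mathcal K(2\zeta_2)\le Ct^2\sum_{y:\,\Gamma_0>s}(\rho\Gamma_0)^2e^{-\rho\Gamma_0/2}\le Ct^2ke^{-\rho s/4}=Ct^2/\rho.$$

Lemma B.1 now gives $d_{\rm KL}\le Ct^2(\rho^2s^3+1/\rho)$, as claimed.

**Dissimilarity.** We have $m(\hat w)+m(-\hat w)\ge1$, and $m$ is $1$-Lipschitz. For $|z-\hat w|\le1/8$ it follows that

$$\hat w\cdot(\bar u(z)-\bar u(-z))\ge m(z)+m(-z)-2s-\tfrac14\ge\tfrac14.$$

Up to a multiple of $w$, the sum $\Phi(z)+\Phi(-z)$ equals $\big(w\cdot(\bar u(z)-\bar u(-z))\big)z$. Given $b$, choose a unit $v\perp\hat w$ with $v\cdot b\le0$. Then

$$v\cdot(\Phi(z)+\Phi(-z)-b)\ge t/64$$

on the set $\{|z-\hat w|\le1/8,\ v\cdot z\ge1/16\}$, whose measure is at least $c$. Lemma A.2 with $O=-I$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Local Frames and a Korn-Type Inequality

For $\ell\in\mathbb R^M$ define $\|\ell\|_z=h|\Pi_z\ell|+h^2|\ell|$. If $u,z\in S$ and $|u-z|\le Ch$, then

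$$|\ell\cdot(u-z)|\le C\|\ell\|_z,\qquad\|\ell\|_u\asymp\|\ell\|_z.\tag{4}$$

This follows from $z\cdot(u-z)=-|u-z|^2/2$ and $\|\Pi_u-\Pi_z\|\le2|u-z|$.

**Lemma C.1.** There is a constant $C_0\ge4$ such that each $B(z,2C_0h)$ contains caps $B_{z,0},\dots,B_{z,M}$ of radius $h$ with the following properties. For all $u_i,v_i\in B_{z,i}$:

(a) the matrix $N=(\rho(u_i\cdot v_j-1))_{ij}$ satisfies $\|N^{-1}\|\le C$;

(b) every affine function $\theta$ on $\mathbb R^M$ with gradient $\ell$ satisfies $|\theta(z)|+\|\ell\|_z\le C\max_j|\theta(v_j)|$.

*Proof.* Identify $z^\perp$ with $\mathbb R^n$, and let $o_0,\dots,o_M$ be $0,e_1,\dots,e_n,-e_1$. The matrix $J$ with rows $(1,o_i,|o_i|^2/2)$ is invertible. So is the matrix $(|o_i-o_j|^2)_{ij}$, which equals $JWJ^\top$ for an invertible $W$.

Center $B_{z,i}$ at the point near $z$ whose projection is $C_0ho_i$. On this cap, the basis of affine functions

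$$u\mapsto\Big(1,\ \frac{\Pi_zu}{C_0h},\ \frac{1-z\cdot u}{C_0^2h^2}\Big)$$

equals row $i$ of $J$ up to $O(1/C_0+C_0^2h^2)$. With the same error, $-2N_{ij}/C_0^2=|o_i-o_j|^2$. Choose $C_0$ large and then $\rho_0$ large, so that both perturbed matrices have bounded inverses. This proves (a). It also proves (b), because $\theta$ has coefficients $(\theta(z),\,C_0h\Pi_z\ell,\,-C_0^2h^2\,\ell\cdot z)$ in this basis. ∎

A *great two-sphere* is the intersection of $S$ with a three-dimensional subspace. For a smooth field $\ell:\Sigma\to\mathbb R^M$ on such a sphere, let $\mathcal D\ell(z)$ be the map $v\mapsto\Pi_z\partial_v\ell(z)$ on $T_z\Sigma$.

**Lemma C.2.** There is a constant vector $\bar\ell$, depending linearly on $\ell$, such that

$$\|\ell-\bar\ell\|_{L^{4/3}(\Sigma)}+\|\Pi(\ell-\bar\ell)\|_{L^4(\Sigma)}\le C\|\mathcal D\ell\|_{L^{4/3}(\Sigma)}.$$

*Proof.* For the component of $\ell$ orthogonal to the span of $\Sigma$, this is the Sobolev–Poincaré inequality. We may therefore write $\ell=P+\xi z$ with $P$ tangent to $\Sigma$, so that $\mathcal D\ell=\nabla P+\xi I$. Subtract the unique constant vector that makes $\xi$ orthogonal to the linear functions.

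For smooth $\varphi$, put $H=(\Delta\varphi+\varphi)I-\nabla^2\varphi$. The Ricci identity $\operatorname{div}\nabla^2\varphi=\nabla\Delta\varphi+\nabla\varphi$ shows that $H$ is divergence-free. Integrating by parts gives

$$\int\langle\mathcal D\ell,H\rangle=\int\xi\,(\Delta+2)\varphi.$$

The kernel of $\Delta+2$ consists of the linear functions. By elliptic regularity [15], every smooth $\psi$ orthogonal to this kernel equals $(\Delta+2)\varphi$ for some smooth $\varphi$ with $\|\varphi\|_{W^{2,4}}\le C\|\psi\|_4$. Duality gives $\|\xi\|_{4/3}\le C\|\mathcal D\ell\|_{4/3}$, and hence the same bound for $\nabla P$.

The two-sphere has no nonzero parallel vector field, so Rellich compactness gives $\|P\|_{4/3}\le C\|\nabla P\|_{4/3}$. The embedding $W^{1,4/3}\subset L^4$ finishes the proof. ∎

### C.2 From Local to Global Equivalence

Put $\varepsilon=d_{\rm KL}$ and $\eta=\sqrt{\rho^\gamma\varepsilon}$. Since $d_L\le1$, we may assume that $\eta$ is below a small constant. In this section $x$ and $y$ are independent, and $y$ is uniform.

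**Step 1: Local errors.** Let $\zeta(x,y)=\log p_{f',g'}(y\mid x)-\log p_{f,g}(y\mid x)$ and $\phi=\min\{1,|\zeta|\}$. Then

$$\varepsilon=\mathbb E_x\sum_yp_{f,g}(y\mid x)(e^\zeta-1-\zeta)\ge e^{-1}\,\mathbb E_x\sum_yp_{f,g}(y\mid x)\,\phi^2.$$

Fix a maximal $h$-separated set $\{z_\alpha\}\subset S$. Let $X_\alpha$ and $Y_\alpha$ be the preimages of $B(z_\alpha,3C_0h)$ under $f$ and $g$. They have probability $\asymp h^n$ and bounded overlap. Put $\delta_\alpha=\mathbb E[\phi\mid X_\alpha\times Y_\alpha]$. Jensen's inequality and (2) give

$$h^n\sum_\alpha\delta_\alpha^2\le C\varepsilon,\qquad\text{and hence}\qquad h^n\sum_\alpha\delta_\alpha\le C\sqrt\varepsilon.\tag{5}$$

Call $\alpha$ *good* if $\delta_\alpha\le c_0$, for a sufficiently small constant $c_0$.

**Step 2: Local affine maps.** For each $x$ there is an affine function $\theta_x$ with gradient $\rho f'(x)$ such that

$$\theta_x(g'(y))=\rho(f(x)\cdot g(y)-1)+\zeta(x,y)\qquad\text{for all }y.\tag{6}$$

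Let $\alpha$ be good. For $i=0,\dots,M$, draw $x_i,y_i$ independently, conditioned on $f(x_i),g(y_i)\in B_{z_\alpha,i}$. Put $\phi^X_\alpha(x)=\sum_j\phi(x,y_j)$ and $\phi^Y_\alpha(y)=\sum_i\phi(x_i,y)$. Each conditioning event has a constant fraction of the mass of $X_\alpha$ or $Y_\alpha$. We can therefore fix a draw with

$$\sum_{i,j}\phi(x_i,y_j)+\mathbb E[\phi^X_\alpha\mid X_\alpha]+\mathbb E[\phi^Y_\alpha\mid Y_\alpha]\le C\delta_\alpha.\tag{7}$$

By (6), (7) and Lemma C.1(a), the matrix $N'=(\theta_{x_i}(g'(y_j)))_{ij}$ has a bounded inverse. The points $g'(y_j)$ are affinely independent, since an affine dependence would lie in the kernel of $N'$. They thus form an affine basis of $\mathbb R^M$. Let $T_\alpha$ be the invertible affine map with $T_\alpha g(y_j)=g'(y_j)$, and let $L_\alpha$ be its linear part.

Take $y\in Y_\alpha$ with $\phi^Y_\alpha(y)<1$. Let $\lambda$ and $\lambda'$ be the barycentric coordinates of $g(y)$ and $g'(y)$ in the two bases. Lemma C.1(b) and (4) give $|\lambda|\le C$. By (6),

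$$\big(N'(\lambda'-\lambda)\big)_i=\zeta(x_i,y)-\sum_j\lambda_j\zeta(x_i,y_j),$$

so $|\lambda'-\lambda|\le C(\delta_\alpha+\phi^Y_\alpha(y))$. Also $g'(y)-T_\alpha g(y)=L_\alpha\sum_j(\lambda_j'-\lambda_j)(g(y_j)-z_\alpha)$. By (4), every $a\in\mathbb R^M$ satisfies

$$|a\cdot(g'(y)-T_\alpha g(y))|\le C(\delta_\alpha+\phi^Y_\alpha(y))\,\|L_\alpha^\top a\|_{z_\alpha}.\tag{8}$$

Next, the affine function $u\mapsto\theta_x(T_\alpha u)-\rho(f(x)\cdot u-1)$ takes the value $\zeta(x,y_j)$ at $g(y_j)$. If $\phi^X_\alpha(x)<1$, then Lemma C.1(b) and $\rho h^2=1$ give

$$|L_\alpha^\top f'(x)-f(x)|\le C\phi^X_\alpha(x).\tag{9}$$

**Step 3: Neighboring maps.** Fix $a$ and write $\ell_\alpha=L_\alpha^\top a$. Let $\alpha,\beta$ be good, with $z_\alpha,z_\beta\in B(z,2h)$ for some $z$. By (7), each cap $B_{z_\alpha,j}$ contains some $g(y)$ with $y\in Y_\alpha\cap Y_\beta$ and

$$\phi^Y_\alpha(y)+\phi^Y_\beta(y)\le C(\delta_\alpha+\delta_\beta)<1.$$

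Apply (8) for both indices at these labels. Then apply Lemma C.1(b) to $u\mapsto a\cdot(T_\alpha u-T_\beta u)$, and use (4):

$$|a\cdot(T_\alpha z-T_\beta z)|+\|\ell_\alpha-\ell_\beta\|_z\le C(\delta_\alpha+\delta_\beta)(\|\ell_\alpha\|_z+\|\ell_\beta\|_z).\tag{10}$$

For small $c_0$, this also shows that the two norms on the right are comparable.

**Step 4: Smoothing.** Put $T_\alpha=\mathrm{id}$ when $\alpha$ is not good. Take a smooth partition of unity $\chi_\alpha$, supported in $B(z_\alpha,2h)$, with $|\nabla\chi_\alpha|\le C/h$. Let $T_z=\sum_\alpha\chi_\alpha(z)T_\alpha$ have linear part $L(z)$, and put

$$\ell(z)=L(z)^\top a,\qquad U(z)=T_zz,\qquad\delta(z)=\max_{|z_\alpha-z|\le2h}\delta_\alpha.$$

Suppose that $\delta(z)\le c_0$ and $|z_\alpha-z|\le2h$, and let $v$ be a unit tangent vector at $z$. Sum (10) over $\beta$ with weights $\chi_\beta$ and $\partial_v\chi_\beta$, whose totals are $1$ and $0$. This gives $\|\ell(z)\|_z\asymp\|\ell_\alpha\|_z$, so $L(z)$ is invertible. It also gives

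$$\|\ell-\ell_\alpha\|_z+|a\cdot(U-T_\alpha z)|+h\|\partial_v\ell\|_z+h|a\cdot\partial_vU-\ell\cdot v|\le C\delta(z)\|\ell\|_z.\tag{11}$$

For affine maps define

$$q(T,T')=\min\Big\{1,\ \sup_{|u|\le1}|T^{-1}T'u-u|\Big\},$$

with $q=1$ if either map is singular. Up to constant factors, $q$ is symmetric and satisfies the triangle inequality. Taking $a=L(z)^{-\top}e_i$ in (11) yields

$$q(T_z,T_\alpha)\le C\delta(z)/h\qquad\text{for }|z-z_\alpha|\le2h.\tag{12}$$

This bound is trivially true when $\delta(z)>c_0$.

**Step 5: Rigidity on a slice.** Let $M\ge3$. For a great two-sphere $\Sigma$ put

$$\eta_\Sigma^2=\sum_{\operatorname{dist}(z_\alpha,\Sigma)\le2h}\delta_\alpha^2.$$

On $\Sigma$ we have $\delta\le\eta_\Sigma$ and $\|\delta/h\|_{L^2(\Sigma)}\le C\eta_\Sigma$. Suppose that $\eta_\Sigma$ is below a small constant. By (11),

$$|\mathcal D\ell|\le C(\delta/h)|\Pi\ell|+C\delta|\ell|.$$

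Hölder's inequality and Lemma C.2 give

$$\|\mathcal D\ell\|_{4/3}\le C\eta_\Sigma(\|\Pi\ell\|_4+\|\ell\|_{4/3})\le C\eta_\Sigma(|\bar\ell|+\|\mathcal D\ell\|_{4/3}).$$

Absorb the last term and apply Lemma C.2 again:

$$\|\ell-\bar\ell\|_{L^{4/3}(\Sigma)}\le C\eta_\Sigma|\bar\ell|.\tag{13}$$

For $M=2$, take $\Sigma=S$ and $\eta_\Sigma=\eta$ instead. By (5), $\delta\le C\eta$ and $\int\delta h^{-2}d\sigma\le C\eta$. By (11), $|\partial_v\ell|\le C\delta h^{-2}|\ell|$. Grönwall's inequality gives (13), with $\bar\ell$ the value of $\ell$ at a fixed point.

In both cases $\bar\ell=\bar L^\top a$ for some matrix $\bar L$. This matrix is invertible, because $\bar\ell=0$ forces $\ell=0$ by (13), and hence $a=0$. By (11),

$$|\partial_v(a\cdot U-\bar\ell\cdot z)|\le|\ell-\bar\ell|+C\delta|\ell|.$$

Let $\bar Tu=\bar Lu+\bar b$, where $\bar b$ is the mean of $U(z)-\bar Lz$ on $\Sigma$. Poincaré's inequality gives $\|a\cdot(U-\bar Tz)\|_{4/3}\le C\eta_\Sigma|\bar\ell|$. Now write

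$$T_zu-\bar Tu=(U(z)-\bar Tz)+(L(z)-\bar L)(u-z)$$

and take $a=\bar L^{-\top}e_i$. We obtain $\mathbb E_{z\in\Sigma}\,q(\bar T,T_z)\le C\eta_\Sigma$. For independent uniform $z,z'\in\Sigma$, therefore,

$$\mathbb E\,q(T_z,T_{z'})\le C\eta_\Sigma.\tag{14}$$

Since $q\le1$, this also holds when $\eta_\Sigma$ is not small.

**Step 6: Averaging over slices.** For $M\ge3$, a uniformly random great two-sphere passes within $2h$ of a given point with probability at most $Ch^{n-2}$. By (5),

$$\mathbb E\,\eta_\Sigma^2\le Ch^{-2}\varepsilon=C\eta^2.$$

Compare a pair drawn from a random slice with an independent uniform pair on $S$. Both laws are invariant under orthogonal maps. Their angles have densities proportional to $\sin\vartheta$ and $\sin^{n-1}\vartheta$ respectively, so the second law is at most $C$ times the first. Thus (14) gives

$$\iint q(T_z,T_{z'})\,d\sigma\,d\sigma\le C\eta.$$

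For $M=2$ this is (14) itself. Choose $T=T_{z_*}$ with $\int q(T,T_z)\,d\sigma\le C\eta<1$. Then $T$ is invertible. Averaging the triangle inequality over each $B(z_\alpha,h)$, and using (12) and (5), gives

$$h^n\sum_\alpha q(T,T_\alpha)\le C\eta+C\sqrt\varepsilon/h\le C\eta.\tag{15}$$

**Step 7: Conclusion.** Let $L$ be the linear part of $T$. For good $\alpha$, $x\in X_\alpha$ and $y\in Y_\alpha$, inequalities (9) and (8) imply

$$\min\{1,|L^\top f'(x)-f(x)|\}\le C\big(q(T,T_\alpha)+\phi^X_\alpha(x)\big),$$

$$\min\{1,|T^{-1}g'(y)-g(y)|\}\le C\big(q(T,T_\alpha)+\delta_\alpha+\phi^Y_\alpha(y)\big).$$

For the other indices, bound the left sides by $1\le\delta_\alpha/c_0$. Integrate over $X_\alpha$ or $Y_\alpha$ and sum, using (5), (7) and (15). With $A=L^\top$, this gives $d_L\le C\eta$. ∎

## Appendix D. Constructions for Well-Spread Models

### D.1 Proof of Theorem 4.2

It suffices to construct, for every small $t>0$, a model with $d_{\rm KL}\le Ct^2\rho^{-\gamma}$ and $d_{\rm emb}\ge ct$.

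**Construction for $M\ge3$.** Use the maps of Appendix B with $K$ the unit ball and $s=0$, so that $m=1$ and $\bar u(z)=z$. The dissimilarity argument is unchanged. By (3),

$$\Gamma(z,u)=\tfrac12|z-u|^2\,\frac{1+w\cdot z}{1+w\cdot u}.$$

Lemma A.1 applies with $\kappa=1/4$ and $\beta=Ct$.

**Construction for $M=2$.** Identify $\mathbb R^2$ with $\mathbb C$ and write $z=e^{i\vartheta}$. For a smooth $\psi$ with $\psi'>0$ and $\psi(\vartheta+\pi)=\psi(\vartheta)+\pi$, define

$$\Phi(\vartheta)=\frac{e^{i\psi(\vartheta)}}{\sqrt{\psi'(\vartheta)}},\qquad\Psi(\vartheta)=\int_0^\vartheta i\Phi(r)\,dr.\tag{16}$$

Both maps are $2\pi$-periodic, because $\Phi(\vartheta+\pi)=-\Phi(\vartheta)$. Their gap function is

$$\Gamma(\vartheta,\vartheta+s)=\int_0^s\frac{\sin(\psi(\vartheta+r)-\psi(\vartheta))}{\sqrt{\psi'(\vartheta)\psi'(\vartheta+r)}}\,dr.\tag{17}$$

It is positive for $0<|s|\le\pi$. The numerator of the integrand is $\psi'r+\psi''r^2/2+O(r^3)$, and the denominator is $\psi'+\psi''r/2+O(r^2)$. The integrand is therefore $\sin r+O(r^3)$.

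Take $\psi=\vartheta+\frac t4\sin4\vartheta$. The remainder is smooth in $(t,\vartheta,r)$ and vanishes at $t=0$, so it is $O(t|r|^3)$. Hence $|E|\le Ct|z-u|^4$, and Lemma A.1 gives $d_{\rm KL}\le Ct^2\rho^{-2}$ for small $t$. Finally,

$$\Phi=e^{i\vartheta}-\tfrac t8e^{5i\vartheta}-\tfrac{3t}8e^{-3i\vartheta}+O(t^2).$$

Its sum over the three rotations by multiples of $2\pi/3$ is $-\frac{9t}8e^{-3i\vartheta}+O(t^2)$. For small $t$, this is at distance at least $t$ from any given $b$ on half of the circle. Apply Lemma A.2. ∎

### D.2 Proof of Theorem 5.1

Fix a small $\eta>0$. We construct smooth maps $\Phi,\Psi$ with three properties:

(i) $\Gamma(z,u)>0$ for $z\ne u$;

(ii) $|E(z,u)|\le C_\eta|z-u|^{\gamma+2}$;

(iii) $\sigma\{z:r\le|A\Phi(z)|\le r/\eta\}\le\eta$ for every $M\times M$ matrix $A$ and every $r>0$.

**These properties suffice.** By (i), (ii) and compactness, $\Gamma\ge\kappa|z-u|^2$ for some $\kappa>0$. Lemma A.1 then bounds the divergence. Both maps are injective, since $(\Phi(z)-\Phi(u))\cdot(\Psi(z)-\Psi(u))=\Gamma(z,u)+\Gamma(u,z)$.

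Given $A,b$, consider the interval $[\max\{\delta/2,|b|-2\},\,|b|+2]$. Its endpoints have ratio at most $1+8/\delta$. For small $\eta$, property (iii) shows that $|A\Phi|$ lies outside it with $\mu$-probability at least $1-\delta/2$. In that event either $|A\Phi|<\delta/2$ or $|A\Phi+b|>2$. Both cases give

$$\min\{1,|z-A\Phi(z)-b|\}\ge\min\{1,|z-b|\}-\delta/2.$$

This proves the bound on $d_{\rm emb}$.

Next let $\varphi=v\cdot\Phi$ satisfy $\mathbb E_\mu\varphi^2=1$. By (iii) and Chebyshev's inequality, $\mu\{|\varphi|\ge\sqrt\eta\}\le(\Lambda+1)\eta$. Cauchy–Schwarz gives $\mathbb E_\mu|\varphi|\le C\sqrt\eta$. Hence $\operatorname{Var}\varphi\ge1/2$, and $|\operatorname{Cov}(\varphi,v'\cdot z)|\le C\sqrt\eta$ for every unit $v'$. Since $\operatorname{Var}(v'\cdot z)\ge1/(\Lambda M)$, all canonical correlations are at most $C\sqrt\eta\le\delta$.

**Construction for $M\ge3$.** We use a convex hypersurface of revolution. Write $z=(\tanh t,\ \omega\operatorname{sech}t)$ with $\omega\in S^{M-2}$. The round metric is $\operatorname{sech}^2t\,(dt^2+|d\omega|^2)$.

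Choose $T$ with $\sigma\{|t|>T\}\le\eta/3$, and let $\lambda\ge T$. Let $Q$ be smooth with $Q'>0$, equal to $e^{t/\lambda}$ on $[-T,T]$ and to $\sinh t$ for large $|t|$. Put

$$R(t)=\exp\Big(-\int_0^t\frac Q{Q'}\Big),\qquad H(t)=\int_0^t\frac R{Q'},$$

$$\Psi(z)=(H(t),\ R(t)\omega),\qquad\Phi(z)=\frac{\operatorname{sech}^2t}{R(t)}\,(Q(t),\ \omega).$$

Near each pole, $R=c_\pm\operatorname{sech}t$ with $c_\pm>0$. There $\Psi=c_\pm z+\text{const}$ and $\Phi=z/c_\pm$, so both maps are smooth on $S$. Since $R'=-QH'$, a point $u$ with coordinates $(s,\omega')$ satisfies

$$\Gamma(z,u)=\frac{\operatorname{sech}^2t}{R(t)}\left[\int_t^s(Q(r)-Q(t))H'(r)\,dr+\tfrac12R(s)|\omega-\omega'|^2\right].$$

This is positive for $u\ne z$, including when $u$ is a pole. When $z$ is a pole, positivity follows from $H'>0$. This proves (i).

Because $Q'H'=R$, the quadratic part of $\Gamma$ at $u=z$ is half the round metric. So $E$ and its first two derivatives vanish on the diagonal, which proves (ii).

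For (iii), normalize $\|A\|=1$. On $[-T,T]$ we have

$$\Phi=e^{\lambda t}\operatorname{sech}^2t\;(e^{t/\lambda},\omega),\qquad e^{t/\lambda}\in[1/e,e].$$

A nonzero affine map vanishes only on a null subset of $S^{M-2}$. By compactness there is $\kappa'>0$ such that, for all $\|A\|=1$ and $\beta\in[1/e,e]$, the set $\{\omega:|A(\beta,\omega)|\le\kappa'\}$ has measure at most $\eta/3$. Outside a set of $\sigma$-measure $2\eta/3$, therefore, $\log|A\Phi|=\lambda t+O_\eta(1)$. The remaining part of the event in (iii) confines $t$ to an interval of length $O_\eta(1/\lambda)$. Taking $\lambda$ large proves (iii).

**Construction for $M=2$.** Use (16) with an admissible $\psi$ that equals $\arctan e^{2\lambda\vartheta}$ on $[0,(1-\eta/2)\pi]$. Properties (i) and (ii) follow from (17). On this arc, and up to sign on the opposite arc,

$$\Phi=(e^{-\lambda\vartheta},e^{\lambda\vartheta})/\sqrt{2\lambda}.$$

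So $A\Phi=a_1e^{-\lambda\vartheta}+a_2e^{\lambda\vartheta}$ for some vectors $a_1,a_2$. Outside an interval of length $O(1/\lambda)$, its norm is within a factor $2$ of the larger term. The event in (iii) thus has measure at most $\eta/2+O_\eta(1/\lambda)$. Take $\lambda$ large. ∎

### D.3 Proof of Proposition 5.2

For $i=1,\dots,4$, let $\chi_i:S\to[0,1]$ be a smooth function of $z_1$. Let it equal $0$ for $z_1\le(2i-5)/10$ and $1$ for $z_1\ge(2i-4)/10$. In $\mathbb R^{M+1}$, put $F_1=e_1e_{M+1}^\top$ and $F_2=e_{M+1}e_2^\top$. For a small constant $t>0$ define

$$W(z)=(I+t\chi_1F_1)(I+t\chi_2F_2)(I-t\chi_3F_1)(I-t\chi_4F_2),$$

$$\Phi(z)=W(z)^{-\top}(z,0),\qquad\Psi(u)=W(u)(u,0).$$

If $|z-u|<1/10$, then at most one factor differs between $W(z)$ and $W(u)$, and all later factors equal $I$. The upper-left $M\times M$ block of $W(z)^{-1}W(u)$ is then the identity, so $E(z,u)=0$. For all other pairs $|E|\le Ct$. For small $t$, Lemma A.1 applies with $\kappa=1/4$ and gives $d_{\rm KL}\le Ce^{-c\rho}$.

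On the cap $z_1\le-3/10$ we have $\Phi(z)=(z,0)$. On the cap $z_1\ge4/10$, multiplying out gives $W=I+t^2e_1e_2^\top$, so $\Phi(z)=(z-t^2z_1e_2,0)$.

Let $A_1$ consist of the first $M$ columns of a probe $A$. The residual $z-A\Phi(z)-b$ is affine on each cap, with linear parts $I-A_1$ and $I-A_1+t^2A_1e_2e_1^\top$. One of these has norm at least $t^2/4$. A sufficiently thin slab contains at most half of either cap, so the residual has norm at least $c$ on a set of measure at least $c$. Hence $d_{\rm emb}\ge c$. ∎
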